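# The Oracle Complexity of Distributionally Robust Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning (OPL) can be solved with one call to a cost-sensitive classifier. Its distributionally robust counterpart (DROPL) has the same $O(N^{-1/2})$ regret, but that guarantee concerns the global maximizer of a nonlinear objective. Si et al. (2020) and Kallus et al. (2022) seek this maximizer by alternating dual and policy updates. We determine how many classification calls DROPL needs. For KL balls of radius $\delta\le1$, every learner that makes $m$ calls has worst-case regret $\Omega(\sqrt\delta/m^2)$, however much data it has. This holds with two actions, known propensities and a well-specified class of VC dimension at most two. The learner may choose arbitrary scores adaptively and may return a policy outside the class. A nonadaptive doubly robust algorithm matches the bound, so root-$N$ regret takes $\Theta((\delta N)^{1/4})$ calls when $\delta\ge1/N$. For smooth $f$-divergences we prove a dichotomy. The Cressie–Read divergences need $\Theta(N^{1/4})$ calls. Every other divergence needs $\Theta(N^{1/2})$ calls for proper learners and $\Omega(N^{1/3})$ for all learners.

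## 1. Introduction

Policies for pricing, recommendation and treatment are often learned from logs and deployed in an environment that has since changed. DROPL protects against this by maximizing the worst-case reward over a divergence ball around the logging environment (Si et al., 2020). Kallus et al. (2022) made it doubly robust (DR): the maximizer of their objective has regret $O(N^{-1/2})$ under a product rate condition on the nuisances. The statistical rate of DROPL is therefore that of standard OPL.

Computationally the two problems differ. The DR objective of OPL is a sum of per-sample scores, so one call to a cost-sensitive classifier maximizes it (Dudík et al., 2011; Athey & Wager, 2021). The DROPL objective takes this form only after a dual variable is fixed. Both DROPL papers therefore alternate between the dual variable and the policy, while their guarantees concern the global maximizer. Kallus et al. leave the design of a more efficient algorithm open.

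Only one scalar separates the two problems, and for each policy the robust objective is concave in it. One might thus hope that logarithmically many calls suffice. We show that polynomially many are needed. Our results are the following.

1. For KL balls, we give a DR algorithm whose $m$ parallel calls add $O(\sqrt\delta/m^2)$ to the statistical regret (Section 3).
2. We prove a matching lower bound for every learner that accesses the policy class through such calls (Section 4).
3. We show that, among smooth $f$-divergences, the rate $m^{-2}$ is attainable exactly for the Cressie–Read family (Section 5).

The table gives the resulting number of calls for $O(N^{-1/2})$ regret, with boundedly many actions and bounded class complexity.

| Objective | Proper learners | All learners |
|---|---|---|
| Standard OPL | $1$ | $1$ |
| KL, $1/N\le\delta\le1$ | $\Theta((\delta N)^{1/4})$ | $\Theta((\delta N)^{1/4})$ |
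| Cressie–Read, fixed $\delta$ | $\Theta(N^{1/4})$ | $\Theta(N^{1/4})$ |
| Any other smooth $f$, fixed $\delta$ | $\Theta(N^{1/2})$ | $\Omega(N^{1/3})$ and $O(N^{1/2})$ |

### 1.1. Related Literature

The theory of DROPL has mostly concerned sample size. Si et al. (2020) prove an $\Omega(N^{-1/2})$ lower bound. Mandal (2026) obtains faster rates for covariate shift under a margin condition, and Wan et al. (2026) treat general risk functionals. When only the conditional reward law shifts, Wang et al. (2025) reduce learning to a single policy optimization. Our lower bound rules out such a reduction for joint shifts. We know of no earlier lower bound on the number of policy optimizations in DROPL.

Enumerating a dual variable and solving a nominal problem at each value is a known device (Bertsimas & Sim, 2003; Nikolova, 2010; Hau et al., 2023). Our upper bounds use it, and add the spacing that gives the optimal rate.

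Rates of the form $m^{-2/d}$ are classical in polytope approximation (Dudley, 1974; Bronshtein & Ivanov, 1975). Daskalakis et al. (2016) prove lower bounds for approximating a Pareto curve with an oracle that optimizes weightings of two fixed objectives. These results do not apply to our learner, which can score each state separately and recombine the answers into a new policy. Hazan & Koren (2016) prove lower bounds with optimization oracles for online learning.

Our proofs borrow the Fourier representation of smooth functions by ridge functions (Barron, 1993; Breiman, 1993). The differential equation behind our dichotomy is the one that defines utilities with affine risk tolerance (Merton, 1971).

## 2. Preliminaries

The data are $N$ i.i.d. copies $(s_i,a_i,r_i)$ of $(S,A,R)$. The state $S$ and the potential rewards $R(a)\in[0,1]$, for $a$ in a finite set $\mathcal A$, are drawn from $\mathbb P_0$. A behavior policy $\pi_0$ draws $A$, and $R=R(A)$.

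**Assumption 2.1.** Given $S$, the action $A$ is independent of the potential rewards, and $\pi_0(a\mid s)\ge\eta>0$.

A policy is a map $\pi:\mathcal S\to\mathcal A$. For a class $\Pi$, let $\mathcal N(\epsilon,\Pi)$ be its largest $\epsilon$-covering number in normalized Hamming distance over finite lists of states. Its entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log\mathcal N(t^2,\Pi)}\,dt$.

### 2.1. The Robust Value

The robust value and the regret are

$$\mathcal V(\pi)=\inf_{D_{KL}(\mathbb P_1\|\mathbb P_0)\le\delta}\mathbb E_{\mathbb P_1}[R(\pi(S))],\qquad \mathcal R(\pi)=\mathcal V(\pi^\star)-\mathcal V(\pi),$$

where $\pi^\star$ maximizes $\mathcal V$ over $\Pi$. We call $\Pi$ *well specified* if $\pi^\star$ maximizes $\mathcal V$ over all policies. By duality (Si et al., 2020), $\mathcal V(\pi)=\sup_{\alpha>0}\phi(\pi,\alpha)$, where

$$\phi(\pi,\alpha)=-\alpha\log W(\pi,\alpha)-\alpha\delta,\qquad W(\pi,\alpha)=\mathbb E\,e^{-R(\pi(S))/\alpha}.\tag{1}$$

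**Assumption 2.2.** The function $\phi(\pi^\star,\cdot)$ has a maximizer $\alpha^\star\ge\underline\alpha$, where $\underline\alpha>0$ is known.

### 2.2. The Oracle Model

**Definition 2.3.** An *oracle call* submits a finite list of states $\tilde s_i$ and scores $c_i:\mathcal A\to\mathbb R$. It returns a maximizer of $\sum_i c_i(\pi(\tilde s_i))$ over $\Pi$, as a function on all of $\mathcal S$. An *$m$-call learner* sees the data, accesses $\Pi$ only through at most $m$ calls, and outputs a policy. It is *proper* if it outputs one of the oracle's answers.

An instance consists of $\mathbb P_0$, $\pi_0$, $\Pi$ and a fixed tie-breaking rule for the oracle. The learner may be adaptive and randomized, and has unlimited computation. Its lists may have any length and need not come from the data. By using large scores it can force actions at chosen states, as branch-and-bound does.

With exact policy updates, Algorithm 2 of Kallus et al. (2022) is a proper learner. Its number of calls is the total number of updates over all restarts.

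## 3. Doubly Robust DROPL with $m$ Calls

### 3.1. Learning Algorithm

Split the data into $K$ equal folds. Outside fold $k$, fit propensities $\hat\pi_0^{(k)}\ge\eta$ and a conditional reward distribution $\hat F^{(k)}(\cdot\mid s,a)$ on $[0,1]$. The local weights of Kallus et al. are one choice for the latter.

Write $\hat F^{(k)}u(s,a)$ and $Fu(s,a)$ for the estimated and true conditional means of $u(R)$. For $i$ in fold $k$, the DR score is

$$\Gamma_i(a;u)=\hat F^{(k)}u(s_i,a)+\frac{\mathbf 1\{a_i=a\}}{\hat\pi_0^{(k)}(a\mid s_i)}\Big(u(r_i)-\hat F^{(k)}u(s_i,a)\Big).$$

Let $\hat E(\pi;u)=\frac1N\sum_i\Gamma_i(\pi(s_i);u)$.

> **Algorithm 1.**
> 1. For $j=1,\dots,m$, set $\alpha_j=\max\{\underline\alpha,\,(j/m)^2/\sqrt{8\delta}\}$ and $u_j(r)=-\alpha_je^{-r/\alpha_j}$.
> 2. For each $j$, use one call to find $\hat\pi_j\in\arg\max_{\pi\in\Pi}\hat E(\pi;u_j)$.
> 3. Return the policy $\hat\pi_j$ with the largest value of
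> $$\max_{\lambda\in[0,1]}\big\{\lambda+\alpha_j(1-\delta)+e^{\lambda/\alpha_j}\hat E(\hat\pi_j;u_j)\big\}.$$

With exact expectations, the criterion in step 3 equals (1). Unlike a logarithm, it stays finite when the DR estimate of $W$ is not positive.

### 3.2. Regret Bounds

**Assumption 3.1.** With probability at least $1-\beta$, every fold satisfies $\|\hat\pi_0^{(k)}-\pi_0\|\le\rho_\pi$ and $\max_j\|\hat F^{(k)}u_j-Fu_j\|\le\rho_f$, in $L_2$ of the law of $(S,A)$.

Define the statistical error

$$\varepsilon_N=\frac{\sqrt K\big(\kappa(\Pi)+\sqrt{\log(eK/\beta)}\big)}{\eta\sqrt N}+\frac{\rho_\pi\rho_f}{\eta^2}.$$

**Theorem 3.2.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold. With probability at least $1-2\beta$, Algorithm 1 has regret at most*

$$Ce^{1/\underline\alpha}\,\varepsilon_N+\Big(2+\frac1{\underline\alpha}\Big)\frac{\sqrt\delta}{m^2},$$

*where $C$ is an absolute constant.*

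The proof is in Appendix B. Taking $m=\lceil(\delta N)^{1/4}\rceil$ gives the rate that Kallus et al. prove for the global maximizer. For $\delta\le1/N$, one call is enough.

## 4. Lower Bounds for DROPL

### 4.1. Hiding a Policy

A lower bound must hide a good policy from arbitrary scores. We do this with a class whose other members pair one candidate policy with another.

Partition the states into $\mathcal S_0$ and $\mathcal S_1$. Given policies $\pi_1,\dots,\pi_M$, let $\pi_{jl}$ follow $\pi_j$ on $\mathcal S_0$ and $\pi_l$ on $\mathcal S_1$. Let $G\subset[M]$ contain $1$, omit $2$, and contain each other index independently with probability $1/2$. Draw $J$ uniformly from $\{3,\dots,M\}$, independently of $G$, and set

$$\Pi^-=\{\pi_{jl}:j\in G,\ l\notin G\},\qquad \Pi=\Pi^-\cup\{\pi_J\}.\tag{2}$$

We call the members of $\Pi^-$ *decoys*. Ties are broken lexicographically in $(j,l)$, with $\pi_J$ last.

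**Lemma 4.1.** *Any deterministic strategy with $m$ adaptive calls receives the same answers from $\Pi$ and $\Pi^-$ with probability at least $1-4m/(M-2)$.*

*Proof.* Run the strategy against $\Pi^-$. In each call, $\pi_{jl}$ has score $X_j+Y_l$, where the two terms come from $\mathcal S_0$ and $\mathcal S_1$.

Scan the indices in decreasing order of $X$, with smaller indices first in a tie. Expose their membership in $G$ until the first $j\in G$ is reached. Scan $Y$ in the same way until the first $l\notin G$. The answer is $\pi_{jl}$.

The answers depend only on exposed memberships, so the unexposed ones remain independent fair coins. Each scan therefore exposes at most two new indices in expectation, and the run exposes at most $4m$.

If $J$ is never exposed, then $X_J\le X_j$ and $Y_J\le Y_l$ in every call, so $\Pi$ gives the same answers. Since $J$ is independent of this run, the claim follows. ∎

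### 4.2. Regret Bounds

Our main result shows that Algorithm 1 is optimal.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For all $\delta\in(0,1]$, all $m,N\ge1$ and every $m$-call learner, there is an instance on which*

$$\mathbb P\Big(\mathcal R(\hat\pi)\ge c\,\frac{\sqrt\delta}{m^2}\Big)\ge\frac12 .$$

*The instance has two actions, a uniform behavior policy, and conditional reward densities between $1/2$ and $3/2$. Every policy has a dual maximizer $\alpha^\star\ge1/100$. The class $\Pi$ is well specified and has VC dimension at most $2$.*

The proof is in Appendix C. The instance satisfies Assumptions 2.1 and 2.3 of Kallus et al. (2022), and the product of nuisance errors is zero because the propensities are known. Even so, regret $O(N^{-1/2})$ forces $m=\Omega((\delta N)^{1/4})$. Neither adaptivity nor improper learning improves the order.

The main difficulty is that a learner could assemble a good policy from the decoys. To prevent this, each state carries a hidden sign, which moves by about $\gamma$ the dual value at which its best action switches. We tune the environment so that the best responses to an interval of dual values are all optimal.

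Each of these best responses uses the signs of about a $\gamma$ fraction of the states, and gains about $\gamma$ on each. About $1/\gamma$ of them use disjoint sets of signs, and these are the candidates in (2). The decoys reveal each set of signs on only one of $\mathcal S_0$ and $\mathcal S_1$. Any policy built from them therefore loses order $\gamma^2\asymp m^{-2}$.

**Remark 4.3.** Alternation from a single starting point can do much worse. With one state, two actions and exact expectations, it can stop at a policy with regret $c\sqrt\delta$ (Appendix C.4).

## 5. Extension to $f$-divergences

Now define $\mathcal V$ by the ball $\{\mathbb P_1\ll\mathbb P_0:\mathbb E f(d\mathbb P_1/d\mathbb P_0)\le\delta\}$. We assume that $f$ is $C^\infty$ on $(0,\infty)$, with $f''>0$, $f(1)=0$ and $f(0)=f(0+)$. We also assume that the ball is nontrivial: $0<\delta<\mathbb Ef(L)$ for some positive, finitely valued $L$ with mean one.

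We say that $f$ is *Cressie–Read* if $f''(x)$ is a constant multiple of a real power of $x$. This family includes KL, reverse KL, $\chi^2$ and squared Hellinger. It excludes the Jensen–Shannon, Jeffreys and triangular divergences.

Let $\psi=f^*$ be the convex conjugate. For $\theta=(\alpha,\lambda)$, the dual objective is $\phi^f(\pi,\theta)=\mathbb E\,U_\theta(R(\pi(S)))$, where

$$U_\theta(r)=\lambda-\alpha\delta-\alpha\,\psi\Big(\frac{\lambda-r}{\alpha}\Big).$$

It is smooth on the open set $\Theta_f$ of pairs with $\alpha>0$ and $(\lambda-r)/\alpha\in f'((0,\infty))$ for all $r\in[0,1]$.

**Assumption 5.1.** The function $\phi^f(\pi^\star,\cdot)$ has a critical point in a known compact set $\Theta\subset\Theta_f$.

**Theorem 5.2.** *The constants below depend only on $f$, $\delta$ and $\Theta$.*

*(i) There is a proper, nonadaptive $m$-call learner, with fixed regression targets $u_1,\dots,u_m$, that has the following guarantee under Assumptions 2.1, 3.1 and 5.1. With probability at least $1-2\beta$, its regret is at most $C(\varepsilon_N+m^{-2})$ if $f$ is Cressie–Read, and at most $C(\varepsilon_N+m^{-1})$ otherwise.*

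*Conversely, suppose $\Theta$ contains a certain compact set determined by $f$ and $\delta$. For all $m,N\ge1$, each bound below holds with probability at least $1/2$ on some instance satisfying Assumption 5.1. That instance is well specified and has a uniform behavior policy and reward densities at least $c$.*

*(ii) Every $m$-call learner has regret at least $c\,m^{-2}$, with two actions and VC dimension at most $2$.*

*(iii) If $f$ is not Cressie–Read, every proper $m$-call learner has regret at least $c\,m^{-1}$, with two actions and VC dimension at most $4$. This holds even if it knows $\mathbb P_0$.*

*(iv) If $f$ is not Cressie–Read and $1\le T\le m$, every $m$-call learner has regret at least $c\sqrt T\,m^{-3/2}$, with at most $CT$ actions and $\kappa(\Pi)\le C\sqrt{\log 2T}$.*

The proofs are in Appendices B and C. With $T=1$, part (iv) shows that no learner attains the Cressie–Read rate outside that family. With $T=m$, it shows that the term $m^{-1}$ is optimal among all learners when the number of actions is unrestricted.

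Kallus et al. note that one dual variable can be eliminated in closed form for KL and Cressie–Read balls. Theorem 5.2 shows that this saves a square root in the number of calls for proper learners, and that no other smooth divergence allows the saving. For example, KL and reverse KL each need order $N^{1/4}$ calls, whereas a proper learner for their sum needs order $N^{1/2}$.

For every divergence above, the number of calls does not grow with the complexity of $\Pi$. This fails for other natural objectives, such as the Gini welfare studied by Kitagawa & Tetenov (2021).

**Corollary 5.3.** *Let $\mathcal V(\pi)=\int_0^1\mathbb P(R(\pi(S))>y)^2\,dy$. For each $d\ge1$ and each proper $m$-call learner, there is a two-action instance of VC dimension at most $2d$ on which the regret is at least $c_d\,m^{-2/d}$ with probability at least $1/2$.*

## 6. Concluding Remarks

DROPL has the statistical rate of standard OPL, but reducing it to OPL takes polynomially many calls. For KL balls a fixed grid is optimal, and the Cressie–Read divergences are exactly the smooth ones that are as cheap as KL.

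One gap remains. For improper learners with boundedly many actions and a divergence outside this family, we place the error only between $m^{-3/2}$ and $m^{-1}$.

Our bounds concern black-box access to $\Pi$, so they do not constrain methods that exploit a known parametrization. They extend unchanged to stochastic outputs valued through their reward law, as in (1). They do not cover stochastic policies whose own randomization is exempt from the shift.

# Appendices

## A. Calculations for the Robust Value

The robust value depends on a policy only through its reward law $p$. We therefore also write $\mathcal V(p)$ and $\phi^f(p,\theta)$.

### A.1. Duality

On $f'((0,\infty))$ we have $\psi'=(f')^{-1}>0$ and $\psi''>0$. With $z=(\lambda-r)/\alpha$,

$$\partial_\alpha U_\theta=z\psi'(z)-\psi(z)-\delta,\quad \partial_\lambda U_\theta=1-\psi'(z),\quad \nabla_\theta^2U_\theta=-\frac{\psi''(z)}{\alpha}\begin{pmatrix}z^2&-z\\-z&1\end{pmatrix}.\tag{3}$$

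**Lemma A.1.** *For $\theta\in\Theta_f$ we have $\phi^f(p,\theta)\le\mathcal V(p)$, with equality if $\theta$ is a critical point.*

*Proof.* Let $R\sim p$ and $Z=(\lambda-R)/\alpha$. For a feasible likelihood ratio $L$, the inequality $LZ\le f(L)+\psi(Z)$ gives $\mathbb E[LR]=\lambda-\alpha\mathbb E[LZ]\ge\phi^f(p,\theta)$. By (3), $\theta$ is critical exactly when $L=\psi'(Z)$ satisfies $\mathbb EL=1$ and $\mathbb Ef(L)=\delta$. This $L$ is then feasible and gives equality. ∎

### A.2. Rounding the KL Dual Variable

Let $\Lambda(t)=\log\mathbb Ee^{-tR}$ and $D(t)=t\Lambda'(t)-\Lambda(t)=\int_0^ts\Lambda''(s)\,ds$. Then $\phi'(\alpha)=D(1/\alpha)-\delta$.

**Lemma A.2.** *If $\alpha^\star>0$ maximizes $\phi$, then $\alpha^\star\le1/\sqrt{8\delta}$. Moreover, for all $\alpha\ge\alpha^\star$,*

$$\phi(\alpha^\star)-\phi(\alpha)\le2\delta\,(2+1/\alpha^\star)\big(\sqrt\alpha-\sqrt{\alpha^\star}\big)^2.$$

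*Proof.* The function $\Lambda''$ is the variance of a law on $[0,1]$, so $D(t)\le t^2/8$. Since $D(1/\alpha^\star)=\delta$, the first claim follows.

Bounding the third central moment gives the self-concordance inequality $|\Lambda'''|\le\Lambda''$ (cf. Bach, 2010). Hence

$$D(t)\ge\Lambda''(t)\int_0^tse^{s-t}\,ds=\Lambda''(t)(t-1+e^{-t})\ge\Lambda''(t)\frac{t^2}{2+t},$$

where the last step uses $e^{-t}\ge(2-t)/(2+t)$.

Put $q=2+1/\alpha^\star$. For $t\le1/\alpha^\star$ we obtain $tD'(t)\le qD(t)$, and so $D(1/\alpha)\ge\delta(\alpha^\star/\alpha)^q$. By Bernoulli's inequality, $-\phi'(\alpha)\le2q\delta\,(1-\sqrt{\alpha^\star/\alpha})$. Integrate from $\alpha^\star$ to $\alpha$. ∎

### A.3. Curvature

Identify an affine function $g(x)=g_0+g_1\cdot x$ on $\mathbb R^d$ with its coefficients. Put $B=10d$ and $\mathcal B=\{|g_0|\le3B^2,\ \|g_1\|\le2B\}$. Let $\epsilon_0=\epsilon_0(d)\le1/4$ be the constant fixed in Lemma C.1.

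**Definition A.3.** A *$d$-chart of scale $\sigma>0$* consists of an affine map $g\mapsto p[g]$ from $\mathcal B$ to densities on $[0,1]$ and a number $v$. We require that $\mathcal F(g)=(\mathcal V(p[g])-v)/\sigma$ satisfy

$$\big\|\mathcal F-(g_0+\tfrac12\|g_1\|^2)\big\|_{C^{d+4}(\mathcal B)}<\epsilon_0 .$$

Charts arise by rescaling. Suppose $\Psi(y_0,y_1)$ is smooth near the origin of $\mathbb R\times\mathbb R^d$, with $\nabla\Psi(0)=(1,0)$ and $\nabla^2_{y_1}\Psi(0)=I$. By Taylor's theorem,

$$\tau^{-2}\big(\Psi(\tau^2g_0,\tau g_1)-\Psi(0)\big)\to g_0+\tfrac12\|g_1\|^2\quad\text{in }C^{d+4}(\mathcal B)\text{ as }\tau\to0.\tag{4}$$

Now let $p_0$ be a density bounded away from zero, and perturb it by bounded functions with integral zero. Suppose $\mathcal V$ is smooth near $p_0$ on a $(d+1)$-dimensional space of such perturbations. Suppose also that its gradient is nonzero and its Hessian is positive definite on the kernel of the gradient. A linear change of variables and (4) then give a $d$-chart, whose densities are as close to $p_0$ as we wish in the sup norm.

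**Lemma A.4.** *For $f$ and $\delta$ as in Section 5, a $1$-chart exists. If $f$ is not Cressie–Read, a $2$-chart exists. The densities in these charts are bounded away from zero and have dual critical points in a compact subset of $\Theta_f$.*

*Proof.* *Base law.* Choose a compact interval $I\subset(0,\infty)$ whose interior contains $1$ and the values of a mean-one variable $L_1$ with $\mathbb Ef(L_1)>\delta$. If $f$ is not Cressie–Read, enlarge $I$ so that $xf'''(x)/f''(x)$ is not constant on it.

The mean-one laws on $I$ with densities bounded away from $0$ and $\infty$ form a convex set. Its weak closure contains the point mass at $1$ and the law of $L_1$. Hence some $L$ with a law in this set has $\mathbb Ef(L)=\delta$.

Choose $\theta_0=(\alpha_0,\lambda_0)$ with $\alpha_0>0$ so that $R=\lambda_0-\alpha_0f'(L)$ has range $[0,1]$. The density $p_0$ of $R$ is bounded away from $0$ and $\infty$. Also, $\theta_0\in\Theta_f$ is a critical point for $p_0$.

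*Derivatives.* By (3), the matrix $\Sigma=-\nabla^2_\theta\phi^f(p_0,\theta_0)$ is positive definite. By the implicit function theorem and Lemma A.1, the critical point and $\mathcal V$ are smooth near $p_0$ on any finite-dimensional space of bounded perturbations. In direction $e$, the first and second derivatives of $\mathcal V$ are

$$\int U_{\theta_0}e\qquad\text{and}\qquad\Big(\int\nabla_\theta U_{\theta_0}\,e\Big)^{\!\top}\Sigma^{-1}\Big(\int\nabla_\theta U_{\theta_0}\,e\Big).$$

Let $\mathcal E\subset L_2[0,1]$ be spanned by $1,U_{\theta_0},\partial_\alpha U_{\theta_0},\partial_\lambda U_{\theta_0}$, and write its dimension as $d+2$. Use the perturbations in $\mathcal E$ that are orthogonal to $1$. The gradient is nonzero because $U_{\theta_0}$ is not constant. A nonzero $e\in\mathcal E$ orthogonal to $1$ and $U_{\theta_0}$ cannot also be orthogonal to both partial derivatives, so the second derivative is positive at $e$. We obtain a $d$-chart, and charts of lower dimension by restriction.

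*Dimension.* In the variable $z$, the space $\mathcal E$ is spanned by $1$, $\psi'$, $z\psi'-\psi$ and $\psi$. The first three are independent, since the derivatives of the second and third are $\psi''$ and $z\psi''$. Thus $d\in\{1,2\}$, and $d=1$ exactly when

$$\psi'(z)=(c_1+c_2z)\,\psi''(z)\tag{5}$$

on $f'(I)$ for some constants $c_1,c_2$. Substituting $z=f'(x)$ turns (5) into $xf''(x)=c_1+c_2f'(x)$. This holds for some $c_1$ exactly when $xf'''/f''\equiv c_2-1$ on $I$. By the choice of $I$, we have $d=2$ unless $f$ is Cressie–Read. ∎

**Lemma A.5.** *For KL balls and every $\delta\in(0,1]$, there is a $1$-chart of scale at least $c\sqrt\delta$, with $c$ absolute. Its densities lie in $[1/2,3/2]$ and have $\alpha^\star\ge1/100$.*

*Proof.* For a density in $[1/2,3/2]$ we have $e^{\Lambda(t)}\le3/(2t)$ and $-t\Lambda'(t)\le3$. Hence $D(t)\ge\log(2t/3)-3$. The equation $D(t)=\delta$ therefore has a solution, and it satisfies $t\le\frac32e^4<100$.

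Fix $\delta_0\in(0,1]$. The last two steps of the previous proof apply with the uniform density as $p_0$ and give a chart. The value is jointly smooth in $(\delta,g)$ and the chart inequality is strict. So the same chart works for all $\delta$ near $\delta_0$.

It remains to treat $\delta=s^2$ near zero. Choose bounded $e_0,e_1$ with integral zero such that $\int re_0=1$, $\int re_1=0$ and $\int r^2e_1=1$. Put $p=1+sy_0e_0+y_1e_1$. Write $\Lambda(t)=-t\,\mathbb ER+t^2\,\Xi(p,t)$, where $\Xi$ is smooth and $\Xi(p,0)=\operatorname{Var}(R)/2$. At $\alpha=1/(sz)$,

$$\frac{\phi(p,\alpha)-1/2}{s}=y_0-z\,\Xi(p,sz)-\frac1z .$$

At $s=0$, the right side has a nondegenerate maximum in $z>0$. This critical point continues smoothly to small $s$, and for $s>0$ it is the global maximizer because $\phi$ is concave in $\alpha$. Therefore $\Psi_s(y)=(\mathcal V(p)-1/2)/s$ extends smoothly to $s=0$, with

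$$\Psi_0(y)=y_0-\sqrt{1/6+2y_1}.$$

After a linear change of variables, (4) applies to $\Psi_0$. Fix a small $\tau$ for which the chart inequality holds. It then also holds for $\Psi_s$ when $s$ is small, which gives a chart of scale $\tau^2s$.

Finitely many of these neighborhoods cover $[0,1]$, so the constant is uniform. ∎

## B. Proofs of the Upper Bounds

**Lemma B.1.** *Let $\Theta_1,\dots,\Theta_m\subset\Theta_f$ be compact and let $u_1,\dots,u_m$ be $1$-Lipschitz. Suppose each $U_\theta$ with $\theta\in\Theta_j$ has the form $b+b'u_j$ with $0<b'\le L$. Let $\hat\pi_j$ maximize $\hat E(\cdot;u_j)$ over $\Pi$, and return the $\hat\pi_j$ with the largest $\max_{\theta\in\Theta_j}\hat E(\hat\pi_j;U_\theta)$. Under Assumptions 2.1 and 3.1, with probability at least $1-2\beta$,*

$$\mathcal R(\hat\pi)\le CL\,\varepsilon_N+\mathcal V(\pi^\star)-\max_{\theta\in\bigcup_j\Theta_j}\phi^f(\pi^\star,\theta).$$

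*Proof.* The estimate $\hat E(\pi;u)$ is linear in $u$, and $\hat E(\pi;1)=1$. So $\hat\pi_j$ maximizes $\hat E(\cdot;U_\theta)$ for every $\theta\in\Theta_j$. The returned policy and its dual point thus maximize $\hat E(\pi;U_\theta)$ over $\Pi\times\bigcup_j\Theta_j$. By Lemma A.1, it suffices to prove

$$\sup_{\pi\in\Pi}\max_j\big|\hat E(\pi;u_j)-\mathbb Eu_j(R(\pi(S)))\big|\le C\varepsilon_N .$$

Fix a fold and condition on the data outside it. The bias of a score is the mean of $(\pi_0/\hat\pi_0-1)(Fu_j-\hat Fu_j)$ at $(S,\pi(S))$. By overlap and Cauchy–Schwarz, it is at most $\rho_\pi\rho_f/\eta^2$ on the event of Assumption 3.1.

Let $Z(y)$ be the supremum over $\pi$ of the absolute centered fold average for $u=\mathbf 1\{\cdot>y\}$. Since $u_j(r)=u_j(0)+\int_0^1u_j'(y)\mathbf 1\{r>y\}\,dy$, the centered error is at most $\int_0^1Z(y)\,dy$ for all $j$ at once.

The scores defining $Z(y)$ are bounded by $2/\eta$. Policies at Hamming distance $\epsilon$ therefore give scores at empirical $L_2$ distance at most $4\sqrt\epsilon/\eta$. Symmetrization and Dudley's entropy bound yield $\mathbb EZ(y)\le C(\kappa(\Pi)+1)/(\eta\sqrt{N/K})$. Apply the bounded differences inequality to $\int_0^1Z(y)\,dy$ and take a union bound over the folds. ∎

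*Proof of Theorem 3.2.* For $f(x)=x\log x-x+1$ we have $\psi(z)=e^z-1$. Hence $U_{(\alpha_j,\lambda)}=\lambda+\alpha_j(1-\delta)+e^{\lambda/\alpha_j}u_j$. Apply Lemma B.1 with $\Theta_j=\{\alpha_j\}\times[0,1]$ and $L=e^{1/\underline\alpha}$.

The maximum of $\phi^f(\pi^\star,\cdot)$ on $\Theta_j$ is $\phi(\pi^\star,\alpha_j)$, attained at $\lambda=-\alpha_j\log W(\pi^\star,\alpha_j)\in[0,1]$. Since $\underline\alpha\le\alpha^\star\le1/\sqrt{8\delta}$, some $j$ satisfies $0\le\sqrt{\alpha_j}-\sqrt{\alpha^\star}\le(8\delta)^{-1/4}/m$. Lemma A.2 completes the proof. ∎

*Proof of Theorem 5.2(i).* Regret is at most one, so we may take $m$ large. Let $\Theta^+\subset\Theta_f$ be a closed neighborhood of $\Theta$ of fixed small radius. For $\theta$ within this radius of the critical point $\theta^\star$, Lemma A.1 and (3) give

$$\mathcal V(\pi^\star)-\phi^f(\pi^\star,\theta)\le C\|\theta-\theta^\star\|^2 .$$

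For general $f$, let the $\Theta_j$ be the points of a $Cm^{-1/2}$-net of $\Theta$.

If $f$ is Cressie–Read, (5) holds on all of $f'((0,\infty))$, with $(c_1,c_2)\ne0$. Differentiating $U_\theta$ in $r$ gives

$$-U_\theta'(r)/U_\theta''(r)=c_1\alpha+c_2\lambda-c_2r .$$

So the number $c_1\alpha+c_2\lambda$ determines $U_\theta$ up to a positive affine transformation. In this case, let the $\Theta_j$ be the nonempty intersections of $\Theta^+$ with $m$ equally spaced level lines of $c_1\alpha+c_2\lambda$. Their union comes within $C/m$ of $\theta^\star$.

In both cases, let $u_j$ be some $U_\theta$ with $\theta\in\Theta_j$, divided by its Lipschitz constant. These constants are bounded on $\Theta^+$, so Lemma B.1 applies. ∎

## C. Proofs of the Lower Bounds

Fix a $d$-chart of scale $\sigma$ and write $Q_0(x)=\frac12\|x\|^2$. In Sections C.1–C.3, constants depend only on $d$.

### C.1. From Reward Laws to Affine Functions

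**Lemma C.1.** *If $\epsilon_0(d)$ is small enough, there is a function $Q:\mathbb R^d\to\mathbb R$ with two properties.*

*(a) We have $Q(x)=Q_0(x)+\mathbb E_\nu\,b_\nu(\nu\cdot x)$, where $\nu$ is uniform on the unit sphere and $|b_\nu|,|b_\nu'|,|b_\nu''|\le1/4$. In particular, $\nabla^2Q\succeq\frac12I$.*

*(b) If $|g_0|,\|g_1\|\le B$, then for some $\vartheta\in[1/2,2]$,*

$$\mathcal V(p[g])-v=\vartheta\,\sigma\sup_x\{g(x)-Q(x)\}.$$

*Proof.* We have $\partial\mathcal F/\partial g_0\in[1/2,2]$ on $\mathcal B$. For $\|g_1\|\le2B$, the function $\mathcal F(\cdot,g_1)$ therefore has a unique zero $-H(g_1)$. By implicit differentiation, $H\to Q_0$ in $C^{d+4}$ as $\epsilon_0\to0$, uniformly over charts.

Let $\chi$ be a fixed smooth cutoff that equals one on the ball of radius $B$ and is supported inside the ball of radius $2B$. For small $\epsilon_0$, the function $\tilde H=Q_0+\chi\,(H-Q_0)$ is strongly convex. Let $Q$ be its convex conjugate. For $\|g_1\|\le B$ we get $\sup_x\{g(x)-Q(x)\}=g_0+H(g_1)$. The mean value theorem in $g_0$ gives (b).

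Since $\nabla Q=(\nabla\tilde H)^{-1}$, the difference $Q-Q_0$ vanishes outside the ball of radius $2B$ and tends to zero in $C^{d+4}$. Thus $(Q-Q_0)(x)=\int\varphi(\omega)e^{i\omega\cdot x}\,d\omega$, with $|\varphi(\omega)|\le o(1)(1+\|\omega\|)^{-d-4}$. In polar coordinates, (a) holds with

$$b_\nu(y)=|\mathbb S^{d-1}|\operatorname{Re}\int_0^\infty\varphi(t\nu)\,e^{ity}\,t^{d-1}\,dt .$$

This function and its first two derivatives tend to zero uniformly as $\epsilon_0\to0$. ∎

### C.2. Environments with Hidden Signs

Let $M=16m+2$. Choose points $x_1,\dots,x_M$ in the ball of radius $1/2$ that are more than $2\gamma$ apart, where $\gamma=cM^{-1/d}$ and $c\le1/2$. Let $j(y)$ be the index of a point nearest to $y$.

A *template* consists of a distribution of types $z$, an ordered action set, and payoffs

$$g_{z,a}(x)+\xi_{j(z,a)}\,w_{z,a},\qquad\xi\in\{-1,0,1\}^M .$$

Here $g_{z,a}$ is affine, $j(z,a)\in[M]$ and $|w_{z,a}|\le1$. Every payoff has intercept and slope of norm at most $B$. A zero entry of $\xi$ will stand for an unknown sign. With $e$ a uniform sign, the *envelope* of the template is

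$$\Phi(x,\xi)=\mathbb E_{z,e}\max_a\big\{g_{z,a}(x)+e\,\xi_{j(z,a)}\,w_{z,a}\big\}.$$

The template has *target* $\tilde Q$ and *gap* $\Delta\ge0$ if the following hold.

- **(P1)** For $\xi\in\{\pm1\}^M$, we have $\Phi(\cdot,\xi)\le\tilde Q$ on $\mathbb R^d$, with equality at every $x_j$.
- **(P2)** The first maximizing action at $x_j$ depends on $\xi\in\{\pm1\}^M$ only through $\xi_j$.
- **(P3)** If $\xi$ and $\xi'$ have disjoint supports, then $\Phi(\cdot,\xi)+\Phi(\cdot,\xi')\le2\tilde Q-\Delta$.

**Lemma C.2.** *There are templates with target $Q$ that have:*

*(a) two actions and $w\equiv0$;*

*(b) for $d=1$, two actions and gap at least $cm^{-2}$;*

*(c) for $1\le T\le m$, at most $CT$ actions and gap at least $c\,T^{1-1/d}m^{-1-1/d}$.*

*Proof.* (a) We treat both targets $\tilde Q=Q$ and $\tilde Q=2Q-Q_0$. By Lemma C.1(a), $\tilde Q(x)=\mathbb E_\nu\,q_\nu(\nu\cdot x)$. Here $q_\nu(y)$ is $\frac d2y^2+b_\nu(y)$ or $\frac d2y^2+2b_\nu(y)$, and in both cases $q_\nu''>0$.

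Let the type be $(\nu,t)$, with $t$ uniform on $[-1,1]$. The first action pays $q_\nu(-1)+q_\nu'(-1)(\nu\cdot x+1)$. The second pays this amount plus $2q_\nu''(t)(\nu\cdot x-t)$. With $y=\nu\cdot x$, the best payoff averaged over $t$ is

$$q_\nu(-1)+q_\nu'(-1)(y+1)+\int_{-1}^1q_\nu''(t)(y-t)_+\,dt .$$

This equals $q_\nu$ on $[-1,1]$ and follows its tangent lines outside. So the envelope is at most $\tilde Q$, with equality on the unit ball. Properties (P2) and (P3) hold with $\Delta=0$.

For (b) and (c), it suffices to build a template with target $Q_0$. Mixing its types equally with those of the template for $2Q-Q_0$ gives target $Q$ and halves the gap. We duplicate actions as needed to match the action sets.

(b) Let $z$ be uniform on $[-1,1]$. Action $a\in\{\pm1\}$ pays

$$a\,(x-z+\gamma\xi_{j(z)})-(1+\gamma^2)/2 .$$

We have $\mathbb E|y-z|\le(1+y^2)/2$, with equality for $|y|\le1$. This gives (P1), and also $\Phi(x,0)\le Q_0(x)-\gamma^2/2$. If $j(z)\ne j$, then $|x_j-z|>\gamma$, which gives (P2).

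Suppose $\xi$ and $\xi'$ have disjoint supports. For each $z$, one of $\xi_{j(z)}$ and $\xi'_{j(z)}$ is zero. By convexity, the other contributes at most $\mathbb E_e|x-z+e\gamma|$ to the absolute value term. Adding the two bounds gives (P3) with $\Delta=\gamma^2/2$.

(c) Put $\ell=T^{-1/d}$, so that $\gamma\le\ell/2$. Let $z$ be uniform on $[0,\ell)^d$. Write $g^y(x)=Q_0(x)-\frac12\|x-y\|^2$, which is affine in $x$. There are two kinds of actions.

- A *plain* action $y\in z+\ell\mathbb Z^d$ pays $g^y(x)$. Plain actions come first in the order.
- A *signed* action $(y,\pm)$, with $y\in z+\ell(\mathbb Z+\frac12)^d$, pays $g^y(x)-d\ell^2/8\pm\frac12\ell\gamma\,\xi_{j(y)}$.

The best of the $2^d$ plain actions surrounding a signed location $y$ pays $g^y(x)-d\ell^2/8+\frac\ell2\|x-y\|_1$. So a signed action can win only if $\|x-y\|_1<\gamma$. At most one signed location satisfies this, and its neighbors then include a best plain action. At $x=x_j$ that location has $j(y)=j$, which gives (P2).

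The best payoff for type $z$ is therefore

$$Q_0(x)-\tfrac12\operatorname{dist}(x,z+\ell\mathbb Z^d)^2+\frac\ell2\sum_y|\xi_{j(y)}|\,(\gamma-\|x-y\|_1)_+ ,$$

where the sum is over signed locations. Over $z$, the squared distance has mean $d\ell^2/12$. When $\xi$ has full support, the last term has mean

$$\Delta=\frac{2^{d-1}}{(d+1)!}\,\ell^{1-d}\gamma^{d+1}.$$

Neither mean depends on $x$. Add $d\ell^2/24-\Delta$ to all payoffs. Then (P1) holds, and (P3) follows from $|\xi_j|+|\xi'_j|\le1$.

Finally, label actions by their offsets $y-z$, and keep only those with $\|y-z\|_\infty\le3$. At most $3\cdot7^d\,T$ remain. This can only lower the envelope, and it changes no maximizer in the unit ball.

All intercepts and slopes above have norm at most $10d=B$. ∎

### C.3. The Regret of an Arbitrary Learner

**The instance.** Take a template with target $Q$ and a large integer $n$. A state is $s=(h,i,e,z)$, with independent coordinates. The half $h\in\{0,1\}$, the tag $i\in[n]$ and the sign $e$ are uniform, and $z$ is a type.

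Draw independent uniform vectors $\zeta_{h,i}\in\{\pm1\}^M$. Action $a$ in state $s$ has reward density $p[g_{s,a}]$, where

$$g_{s,a}=g_{z,a}+e\,\zeta_{h,i,j(z,a)}\,w_{z,a}.$$

The behavior policy is uniform. Let $\pi_j(s)$ be the first maximizer of $g_{s,a}(x_j)$. Form $\Pi$ by (2), with the halves $\mathcal S_h$ given by $h$ and with $(G,J)$ independent of $\zeta$. The learner may know everything except $(\zeta,G,J)$.

The chart is affine, so a policy $\pi$ has reward density $p[g_\pi]$, where $g_\pi=\mathbb E\,g_{S,\pi(S)}$. By (P1), every policy has $g_\pi\le Q$, and $g_{\pi_j}(x_j)=Q(x_j)$. Lemma C.1(b) gives $\mathcal V(\pi)\le v=\mathcal V(\pi_J)$, so $\Pi$ is well specified. It also gives, for $\epsilon\ge0$,

$$g_\pi\le Q-\epsilon\quad\Longrightarrow\quad\mathcal R(\pi)\ge\sigma\epsilon/2.\tag{6}$$

**Complexity.** On each half, every member of $\Pi$ has the form $s\mapsto\arg\max_ag_{s,a}(x)$ for some $x\in\mathbb R^d$. With two actions, this thresholds a translate of a linear space of functions of dimension at most $d$. Such a class has VC dimension at most $d$, so $\Pi$ has VC dimension at most $2d$.

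In general, counting the faces of a hyperplane arrangement shows that $\Pi$ has at most $(Cn'|\mathcal A|^2)^{2d}$ patterns on $n'$ states. Suppose $P$ policies are pairwise more than $\epsilon$ apart in Hamming distance on some list. Then $n'=\lceil2\epsilon^{-1}\log P\rceil$ random states from that list distinguish them all with positive probability. Hence $\log P\le C\log(2|\mathcal A|/\epsilon)$, and $\kappa(\Pi)\le C\sqrt{\log|\mathcal A|}$.

**Proposition C.3.** *Fix $N$ and an $m$-call learner.*

*(a) If the learner is proper, template (a) yields an instance with regret at least $c\sigma m^{-2/d}$ with probability at least $3/4$. Its environment is fully known.*

*(b) A template with gap $\Delta>0$ yields an instance with regret at least $\sigma\Delta/8$ with probability at least $1/2$.*

*Proof.* It suffices to prove the bounds for random $(\zeta,G,J)$. Condition on $\zeta$, the data and the learner's random seed, which are jointly independent of $(G,J)$. By Lemma 4.1, the runs against $\Pi$ and $\Pi^-$ agree with probability at least $3/4$.

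(a) When the runs agree, a proper learner outputs some $\pi_{jl}$ with $j\ne l$. Since $w\equiv0$, the environment does not depend on $\zeta$, and $g_{\pi_{jl}}=\frac12(g_{\pi_j}+g_{\pi_l})$.

The function $g_{\pi_j}$ is tangent to $Q$ at $x_j$. Strong convexity gives $g_{\pi_j}(x)\le Q(x)-\frac14\|x-x_j\|^2$. Hence

$$g_{\pi_{jl}}\le Q-\tfrac1{16}\|x_j-x_l\|^2\le Q-\gamma^2/4,$$

and (6) applies.

(b) Let $\hat\pi$ be the output of the run against $\Pi^-$. Call $\zeta_{h,i,j}$ *visible* if $h=0$ and $j\in G$, or if $h=1$ and $j\notin G$. By (P2), every decoy is determined by the visible signs. Thus $\hat\pi$ is a function of $G$, the visible signs, the data and the seed.

Let $\bar\zeta$ be $\zeta$ with the invisible signs set to zero. Define $\bar g$ like $g_{\hat\pi}$, but with $\bar\zeta$ in the payoffs. For each $i$, the vectors $\bar\zeta_{0,i}$ and $\bar\zeta_{1,i}$ have disjoint supports. By (P3),

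$$\bar g(x)\le\frac1{2n}\sum_{i=1}^n\big(\Phi(x,\bar\zeta_{0,i})+\Phi(x,\bar\zeta_{1,i})\big)\le Q(x)-\frac\Delta2 .$$

The difference $g_{\hat\pi}-\bar g$ is the constant $\frac1n\sum_iY_i$, where

$$Y_i=\mathbb E_{h,e,z}\big[e\,(\zeta-\bar\zeta)_{h,i,j(z,a)}\,w_{z,a}\big],\qquad a=\hat\pi(h,i,e,z).$$

Each $Y_i$ lies in $[-1,1]$.

Condition on $G$, the visible signs, the data, the seed, and all signs whose tag occurs in the data. This fixes $\hat\pi$ and leaves the remaining signs independent and uniform. So the $Y_i$ for unobserved tags are independent with mean zero. At most $N$ tags are observed, and therefore

$$\mathbb E\Big|\frac1n\sum_iY_i\Big|\le\frac Nn+\frac1{\sqrt n}.$$

Choose $n$ so that the right side is at most $\Delta/16$. By Markov's inequality, $g_{\hat\pi}\le Q-\Delta/4$ with probability at least $3/4$. With probability at least $1/2$, this holds and the two runs also agree. Now apply (6). ∎

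### C.4. Completing the Proofs

*Proof of Theorem 4.2.* Take the chart of Lemma A.5 and the template of Lemma C.2(b), and apply Proposition C.3(b). ∎

*Proof of Theorem 5.2(ii)–(iv).* Use the charts of Lemma A.4, and let $\Theta$ contain their dual critical points. For (ii), apply Proposition C.3(b) with $d=1$ and template (b). For (iii), apply Proposition C.3(a) with $d=2$. For (iv), apply Proposition C.3(b) with $d=2$ and template (c). ∎

*Proof of Corollary 5.3.* The Gini welfare is quadratic in the density, and its gradient at the uniform density is nonzero. Its second derivative in direction $e\ne0$ is $2\int_0^1(\int_y^1e)^2\,dy>0$. By (4), it has a $d$-chart for every $d$. Apply Proposition C.3(a). ∎

*Proof of Remark 4.3.* In the chart of Lemma A.5, give the two actions the densities $p[g]$ and $p[g']$, where $g=(0,0)$ and $g'=(-1,2)$. Then $\mathcal F(g')-\mathcal F(g)\ge1/2$, so the first action has regret at least $\sigma/2$.

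The derivative of $\mathcal F$ at $g$ in direction $g'-g$ is at most $-1+3\epsilon_0<0$. By the envelope theorem, it equals $-\alpha(W'-W)/(\sigma W)$. Here $\alpha$ is the dual maximizer of the first action, and $W,W'$ are the two actions' values of $W(\cdot,\alpha)$. Thus $W'>W$, and alternation started at the first action never leaves it. ∎
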